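\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\nR}{\nabla\mathcal{R}}
\newcommand{\bb}{\bar{\beta}}

\begin{document}

\title{A Short Proof of the Convergence of Adaptive Momentum and RMSProp: One Step is Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Momentum and RMSProp can be run without tuning the learning rate, by backtracking on a Lyapunov function. Bensaid, Po\"ette and Turpault obtained convergence of the iterates of these two algorithms, with explicit rates, for coercive and locally smooth \L ojasiewicz functions. We give a short and self-contained proof of both theorems. After a time-dependent rescaling of the velocity, Momentum satisfies the same one-step inequalities as RMSProp. One integral estimate and one monotone sequence then yield the convergence and all the rates. The proof removes the restriction on the hyperparameters of Momentum, and gives RMSProp a rate that does not involve the dimension.
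\end{abstract}

\noindent\textbf{AMS classification:} 90C26, 65K05, 68T07, 39A30.

\section{Introduction}
\label{intro}

\paragraph*{Two optimizers}
~\\
Most optimizers used to minimize a loss $\R:\Rb^N\to\Rb$ in machine learning modify gradient descent (GD) by a moving average. Momentum \cite{Polyak} averages the gradients to choose a direction. RMSProp \cite{RMSProp} averages their squares to scale the coordinates. In both cases a safe learning rate depends on a smoothness constant that is rarely known. Bensaid, Po\"ette and Turpault \cite{BPT} therefore select it by an Armijo test on a Lyapunov function. Their main results, Theorem 3.7 for Momentum and Theorem 4.1 for RMSProp, state that the iterates converge to a critical point. The convergence is polynomial, exponential or in finite time, according to the \L ojasiewicz exponent. These two theorems are the subject of the present paper.

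\paragraph*{Momentum review}
~\\
The dissipation of the mechanical energy controls the velocity but not the gradient. There are two usual ways around this.
\begin{itemize}
\item One can estimate two consecutive steps together, as in \cite{iPiano,BPT}; see \cite{BP} for an abstract result with three iterates. Both the length and the energy then obey recursions with memory.
\item One can adjust the weight of the kinetic term in the energy \cite{ZK,JLL}, much as the energy is deformed in continuous time \cite{BBJ}. The \L ojasiewicz inequality must then be available for the new function. The framework of \cite{Ochs} allows this function to depend on a varying parameter.
\end{itemize}

\paragraph*{RMSProp results}
~\\
For RMSProp the objective decreases, and the work lies in controlling the moving average.
\begin{itemize}
\item Barakat and Bianchi \cite{BB} analyse a clipped version of Adam. Bock and Wei\ss{} \cite{BW} prove local convergence by linearization.
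\item In \cite{BPT} the average is expanded over the whole past. This brings $N$ into the rate, and the authors ask whether that dependence can be avoided.
\item Ibragimov and Jentzen \cite{IJ} recently treated bounded trajectories of many optimizers, including Momentum and RMSProp. Their learning rates decay like $n^{-\nu}$ with $3/4<\nu\le1$, so the linesearch is not covered.
\end{itemize}

\paragraph*{The \L ojasiewicz argument}
~\\
The general convergence theorems for descent methods derive from the length estimate of \L ojasiewicz \cite{Loj}, whose discrete form is in \cite{AMA}. Since the gradient inequality is local, their proofs either trap the iterates in a ball \cite{AMA,ABS} or first make the inequality uniform on the limit set \cite{BST}. The rates come from a further study of a scalar recursion \cite{AB,FGP}. Quoting such theorems would shorten \cite{BPT} only by moving this work elsewhere, and the explicit constants would remain to be tracked.

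This leads to the following question: \textbf{can both theorems, with their constants, be proved from scratch by a single one-step argument?}

\paragraph*{Our Results}
~\\
The answer is positive, and the proof uses only elementary calculus.
\begin{enumerate}
\item In section \ref{framework} we prove one lemma on descent sequences. A \textbf{truncated distance} replaces trapping and uniformization, and the same integral inequality gives the length and the rates.
\item In section \ref{analysis_momentum} a \textbf{rescaling of the velocity} brings Momentum under this lemma, with the energy and its \L ojasiewicz coefficients unchanged. This proves \cite[Theorem 3.7]{BPT} without its hypothesis $\bb>1$, $\lambda<1/(2\bb)$.
\item In section \ref{analysis_rms} we use the fact that \textbf{the moving average tends to zero}. This proves \cite[Theorem 4.1]{BPT} with better constants, free of the dimension.
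\end{enumerate}
One prefactor of \cite[Theorem 4.1]{BPT} is printed without a square root that its proof produces. We restore it. Section \ref{discussion} shows that this is necessary, and compares our proof with the earlier ones.

\section{Lyapunov Linesearch and Descent Sequences}
\label{framework}

This section recalls the algorithms of \cite{BPT} and proves the lemma common to both analyses.

\paragraph*{Setting}
~\\
Throughout, $\bb>0$, $\epsilon_a>0$, $\lambda\in\,]0,1[$ and $f_1,f_2>1$ are arbitrary. We write $g_n\coloneqq\nR(\theta_n)$ and $\beta_n\coloneqq1-\bb\eta_n$, where $\eta_n\in\,]0,1/\bb]$ is the time step.

\begin{assumption}
\label{standing}
$\R$ is differentiable and coercive, and $\nR$ is locally Lipschitz.
\end{assumption}

\begin{definition}
A $C^1$ function $F:\Rb^m\to\Rb$ is \emph{\L ojasiewicz} if each critical point $x^*$ admits $\alpha\in\,]0,1[$, $c>0$ and $\rho>0$ such that
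\begin{equation}
\|x-x^*\|<\rho\quad\Longrightarrow\quad\|\nabla F(x)\|\ge c\,|F(x)-F(x^*)|^{1-\alpha}.
\label{loj}
\end{equation}
Any such $\alpha,c$ are called \L ojasiewicz coefficients of $F$ at $x^*$.
\end{definition}

\paragraph*{Adaptive Momentum}
~\\
Let $V(\theta,v)\coloneqq\R(\theta)+\frac12\|v\|^2$ and $v_0=0$. The update and its acceptance test are
\begin{gather}
v_{n+1}=\beta_nv_n+\eta_ng_n,\qquad\theta_{n+1}=\theta_n-\eta_nv_{n+1},
\label{mom_update}\\
V(\theta_n,v_n)-V(\theta_{n+1},v_{n+1})\ge\lambda\bb\eta_n\|v_{n+1}\|^2.
\label{mom_test}
\end{gather}

\paragraph*{Adaptive RMSProp}
~\\
Let $s_0=0$. With component-wise operations, the update and its acceptance test are
\begin{gather}
s_{n+1}=\beta_ns_n+(1-\beta_n)g_n^2,\qquad d_n\coloneqq\frac{g_n}{\epsilon_a+\sqrt{s_{n+1}}},\qquad\theta_{n+1}=\theta_n-\eta_nd_n,
\label{rms_update}\\
\R(\theta_n)-\R(\theta_{n+1})\ge\lambda\eta_n\,g_n\cdot d_n.
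\label{rms_test}
\end{gather}

\paragraph*{Linesearch}
~\\
Set $\eta_{-1}\coloneqq1/\bb$. At iteration $n$, both algorithms try the step $\min(f_2\eta_{n-1},1/\bb)$ and divide it by $f_1$ until the test is passed.

By the tests and coercivity, $(\theta_n,v_n)$ stays in the compact set $\{V\le\R(\theta_0)\}$ for Momentum, and $\theta_n$ stays in the compact set $\{\R\le\R(\theta_0)\}$ for RMSProp. A trial point has the form $\theta_n-\eta d$ with $\eta\le1/\bb$, where $\|d\|\le\|v_n\|+\|g_n\|/\bb$ or $\|d\|\le\|g_n\|/\epsilon_a$ respectively. Hence a ball fixed in advance contains all the iterates and all the trial points. If $L>0$ is a Lipschitz constant of $\nR$ on this ball, integration along a segment gives, for every trial,
\begin{equation}
\R(\theta_n-\eta d)-\R(\theta_n)\le-\eta\,g_n\cdot d+\frac{L\eta^2}{2}\|d\|^2.
\label{taylor}
\end{equation}
For each algorithm we will deduce from \eqref{taylor} a threshold $\eta_o\in\,]0,1/\bb]$ such that every trial $\eta\le\eta_o$ is accepted. Then each linesearch terminates, and
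\begin{equation}
\eta^*\coloneqq\eta_o/f_1\le\eta_n\le1/\bb\qquad\text{for all }n.
\label{steps}
\end{equation}
Indeed, either the first trial is accepted and $\eta_n\ge\eta_{n-1}$, or $f_1\eta_n$ was rejected and so exceeds $\eta_o$.

\paragraph*{Descent sequences}
~\\
The \L ojasiewicz inequality is used only in the next lemma.

\begin{lemma}
\label{descent}
Let $F$ be \L ojasiewicz, let $(x_n)_{n\ge n_0}$ be bounded, and put $G_n\coloneqq\|\nabla F(x_n)\|$. Suppose that there are $M>0$ and numbers $w_n$ with $\inf w_n>0$ such that
\begin{equation}
F(x_n)-F(x_{n+1})\ge w_nG_n^2,\qquad\|x_{n+1}-x_n\|\le Mw_nG_n.
\label{one_step}
\end{equation}
Then $(x_n)$ converges to a critical point $x^*$. Given \L ojasiewicz coefficients $\alpha,c$ at $x^*$, there is $n_1$ such that for all $n>n_1$, with $T_n\coloneqq c^2\sum_{k=n_1}^{n-1}w_k$:
\begin{itemize}
\item if $\alpha=\frac12$, then $\|x_n-x^*\|\le\frac{2M}{c}\,|F(x_{n_1})-F(x^*)|^{1/2}\exp(-T_n/2)$;
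\item if $\alpha<\frac12$, then $\|x_n-x^*\|\le\frac{M}{\alpha c}\,[(1-2\alpha)T_n]^{-\frac{\alpha}{1-2\alpha}}$;
\item if $\alpha>\frac12$, then $x_n=x^*$.
\end{itemize}
\end{lemma}

\begin{proof}
If some $G_{n_1}$ vanishes, the sequence is constant from $n_1$ on and all the claims hold. So assume that every $G_n$ is positive. Then $F(x_n)$ is strictly decreasing and bounded, and \eqref{one_step} gives $G_n\to0$. Let $x^*$ be a cluster point. It is critical, and $E_n\coloneqq F(x_n)-F(x^*)$ is positive and decreases to $0$.

Take $\alpha,c,\rho$ as in \eqref{loj}. If $\|x_n-x^*\|<\rho$, then $ct^{1-\alpha}\le G_n$ for $0<t\le E_n$, and therefore
\begin{equation}
w_nG_n^{2-p}\le\frac{E_n-E_{n+1}}{G_n^p}\le\int_{E_{n+1}}^{E_n}\frac{dt}{(ct^{1-\alpha})^p},\qquad p=1,2.
\label{integral}
\end{equation}
For these $n$, with $A\coloneqq M/(\alpha c)$, the case $p=1$ gives
\begin{equation}
\|x_{n+1}-x_n\|\le A\,(E_n^\alpha-E_{n+1}^\alpha).
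\label{length}
\end{equation}

\emph{Convergence.} The sequence
\begin{equation}
W_n\coloneqq\min\left(\rho,\|x_n-x^*\|\right)+AE_n^\alpha
\label{W}
\end{equation}
is nonincreasing. If $\|x_n-x^*\|<\rho$, this follows from \eqref{length} and the triangle inequality. Otherwise the first term already has its largest possible value, and the second decreases. A subsequence of $(W_n)$ tends to $0$, so $W_n\to0$ and $x_n\to x^*$.

\emph{Rates.} Choose $n_1$ such that $\|x_n-x^*\|<\rho$ for all $n\ge n_1$. Sum \eqref{length} from $n$ to infinity, and sum the case $p=2$ of \eqref{integral} from $n_1$ to $n-1$:
\begin{equation*}
\|x_n-x^*\|\le AE_n^\alpha,\qquad T_n\le\int_{E_n}^{E_{n_1}}t^{2\alpha-2}\,dt.
\end{equation*}
The integral equals $\ln(E_{n_1}/E_n)$ if $\alpha=\frac12$, and is at most $E_n^{2\alpha-1}/(1-2\alpha)$ if $\alpha<\frac12$. This gives the first two estimates. If $\alpha>\frac12$, the integral is bounded while $T_n\to\infty$, so only the case where some $G_n$ vanishes can occur.
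\end{proof}

\section{Analysis of Adaptive Momentum}
\label{analysis_momentum}

The following statement is \cite[Theorem 3.7]{BPT}, extended to all $\bb>0$ and $\lambda\in\,]0,1[$.

\begin{theorem}
\label{momentum_th}
Suppose that Assumption \ref{standing} holds and that $V$ is \L ojasiewicz. Then Adaptive Momentum is well defined, and $(\theta_n,v_n)\to(\theta^*,0)$ with $\nR(\theta^*)=0$. Let $\alpha,c$ be \L ojasiewicz coefficients of $V$ at $(\theta^*,0)$, and set
\begin{equation*}
\mu_k\coloneqq\max\left(1,\frac{\eta_k}{\eta_{k-1}}\left[(1-\bb)\eta_k+1\right]^2\right),\qquad B_k\coloneqq\frac{2\mu_k}{\lambda\bb c^2\eta_k^3}.
\end{equation*}
\begin{itemize}
\item If $\alpha=\frac12$, then $\displaystyle\|\theta_n-\theta^*\|=\mathcal O\bigg(\exp\bigg(-\frac14\sum_{k=1}^{n-1}\frac1{B_k}\bigg)\bigg)$.
\item If $0<\alpha<\frac12$, then $\displaystyle\|\theta_n-\theta^*\|=\mathcal O\bigg(\bigg[\sum_{k=1}^{n-1}\frac1{B_k}\bigg]^{-\frac{\alpha}{1-2\alpha}}\bigg)$.
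\item If $\frac12<\alpha<1$, then $\theta_n=\theta^*$ for all large $n$.
\end{itemize}
\end{theorem}

\begin{corollary}
\label{momentum_cor}
Suppose moreover that $\nR$ is globally $L$-Lipschitz. Then the same conclusions hold, without linesearch, for any constant step $\eta\in\,]0,\eta_o]$, with $\eta_o$ given by \eqref{mom_eta}. Here $B_k=B$ is constant, and the first two rates are $\mathcal O(e^{-n/(4B)})$ and $\mathcal O(n^{-\alpha/(1-2\alpha)})$.
\end{corollary}

Both are deduced in appendix \ref{appendix_momentum} from two computations. The first is the usual energy estimate for the heavy ball \cite{ZK,iPiano}, and provides the threshold needed for \eqref{steps}.

\begin{lemma}
\label{mom_threshold}
Under Assumption \ref{standing}, the test \eqref{mom_test} accepts every trial step
\begin{equation}
\eta\le\eta_o\coloneqq\min\left(\frac{2\bb(1-\lambda)}{L+\bb^2},\frac1{\bb}\right).
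\label{mom_eta}
\end{equation}
\end{lemma}

\begin{proof}
Let $\beta=1-\bb\eta$ and let $v=\beta v_n+\eta g_n$ be the trial velocity. Substitute $\eta g_n=v-\beta v_n$ in \eqref{taylor} and complete the square:
\begin{equation*}
V(\theta_n-\eta v,v)-V(\theta_n,v_n)\le\tfrac12(L\eta^2+\beta^2-1)\|v\|^2-\tfrac12\|v_n-\beta v\|^2.
\end{equation*}
For $\eta\le\eta_o$ we have $L\eta^2+\beta^2-1=(L+\bb^2)\eta^2-2\bb\eta\le-2\lambda\bb\eta$.
\end{proof}

The second computation removes the memory. The gradient $g_n$ is a combination of $v_n$ and $v_{n+1}$, but \eqref{mom_test} involves only $v_{n+1}$ on its right-hand side. We therefore keep half of each dissipation for the next iteration, and store it in the kinetic energy by lengthening the velocity.

\begin{lemma}
\label{rescale}
Under Assumption \ref{standing}, the sequence
\begin{equation*}
x_n\coloneqq(\theta_n,a_nv_n),\qquad a_n\coloneqq\sqrt{1+\lambda\bb\eta_{n-1}}\in[1,\sqrt2],
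\end{equation*}
satisfies \eqref{one_step} for some $M$, with $F=V$ and $w_n=\lambda\bb\eta_n^3/(4\mu_n)$. Moreover $\inf w_n>0$.
\end{lemma}

\begin{proof}
Since $V(x_n)=V(\theta_n,v_n)+\frac12\lambda\bb\eta_{n-1}\|v_n\|^2$, the test \eqref{mom_test} reads
\begin{equation*}
V(x_n)-V(x_{n+1})\ge\frac{\lambda\bb}{2}\left(\eta_n\|v_{n+1}\|^2+\eta_{n-1}\|v_n\|^2\right).
\end{equation*}
We have $G_n^2=\|g_n\|^2+a_n^2\|v_n\|^2$ and $\eta_ng_n=v_{n+1}-\beta_nv_n$. As $\beta_n^2+\eta_n^2\le(\beta_n+\eta_n)^2=[(1-\bb)\eta_n+1]^2$, it follows that
\begin{equation*}
\eta_n^3G_n^2\le2\eta_n\|v_{n+1}\|^2+2\eta_n(\beta_n^2+\eta_n^2)\|v_n\|^2\le2\mu_n\left(\eta_n\|v_{n+1}\|^2+\eta_{n-1}\|v_n\|^2\right).
\end{equation*}
These two displays give the first inequality in \eqref{one_step}, and $\inf w_n>0$ by \eqref{steps}. Finally,
\begin{equation*}
x_{n+1}-x_n=(-\eta_nv_{n+1},\,a_{n+1}v_{n+1}-a_nv_n),
\end{equation*}
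where $\|v_n\|\le G_n$ and $\|v_{n+1}\|\le(1+1/\bb)G_n$. Thus $\|x_{n+1}-x_n\|\le CG_n$ for a constant $C$, and we take $M=C/\inf w_n$.
\end{proof}

\begin{remark}
Enlarging the kinetic term so that two consecutive steps are controlled is a known device for constant steps; see \cite{JLL}. Here the enlargement has to follow $\eta_{n-1}$ in order to produce $B_n$. Because we apply it to the point rather than to the function, $V$ and its coefficients $\alpha,c$ stay fixed.
\end{remark}

\section{Analysis of Adaptive RMSProp}
\label{analysis_rms}

For RMSProp the threshold is
\begin{equation}
\eta_o\coloneqq\min\left(\frac{2\epsilon_a(1-\lambda)}{L},\frac1{\bb}\right),\qquad\eta^*=\frac{\eta_o}{f_1}.
\label{rms_eta}
\end{equation}
The rates of \cite{BPT} are written in terms of $S_n\coloneqq(\epsilon_a+\tilde S_{n+1}^{1/2})^2$ and $S\coloneqq(\epsilon_a+\tilde S^{1/2})^2$, where
\begin{align*}
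\tilde S_{n+1}&\coloneqq\sum_{j=0}^n(1-\beta_{n-j})\bigg(\prod_{l=n-j+1}^n\beta_l\bigg)\bigg(1+L\sqrt{N/\bb}\,\sum_{k=0}^{j-1}\sqrt{\eta_{n-k}}\bigg)^2,\\
\tilde S&\coloneqq\frac1{\bb\eta^*}+\frac{2L\sqrt N(1-\bb\eta^*)}{\bb^3(\eta^*)^2}+\frac{L^2N(1-\bb\eta^*)(2-\bb\eta^*)}{\bb^5(\eta^*)^3}.
\end{align*}
We need these quantities only to compare the statements. Keeping the first term of each sum gives
\begin{equation}
\tilde S_{n+1}\ge\bb\eta_n,\qquad\tilde S\ge1,
\label{S_lower}
\end{equation}
whichever Lipschitz constant $L$ is used to define them.

\begin{theorem}
\label{rms_th}
Suppose that Assumption \ref{standing} holds and that $\R$ is \L ojasiewicz. Then Adaptive RMSProp is well defined, and $\theta_n\to\theta^*$ with $\nR(\theta^*)=0$. Let $\alpha,c$ be \L ojasiewicz coefficients of $\R$ at $\theta^*$, and let $D>\epsilon_a$ be arbitrary.
\begin{itemize}
\item If $\alpha=\frac12$, there is $n_1$ such that for all $n>n_1$,
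\begin{equation}
\|\theta_n-\theta^*\|\le\frac{2D}{\lambda c\epsilon_a}\,|\R(\theta_{n_1})-\R(\theta^*)|^{1/2}\exp\bigg(-\frac{\lambda c^2}{2}\sum_{k=n_1}^{n-1}\frac{\eta_k}{D}\bigg).
\label{rms_exp}
\end{equation}
\item If $0<\alpha<\frac12$, then $\displaystyle\|\theta_n-\theta^*\|=\mathcal O\bigg(\bigg[\sum_{k=0}^{n-1}\frac{\eta_k}{D}\bigg]^{-\frac{\alpha}{1-2\alpha}}\bigg)$.
\item If $\frac12<\alpha<1$, then $\theta_n=\theta^*$ for all large $n$.
\end{itemize}
In particular, these estimates hold with the constants of \cite[Theorem 4.1]{BPT}, that is, with $D$ replaced by $\sqrt S$ in the prefactor and by $\sqrt{S_{k+1}}$ in the sums.
\end{theorem}

\begin{corollary}
\label{rms_cor}
Suppose moreover that $\nR$ is globally $L$-Lipschitz. Then the same conclusions hold, without linesearch, for any constant step $\eta\in\,]0,\eta_o]$, with $\eta_o$ given by \eqref{rms_eta}.
\end{corollary}

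The proofs are in appendix \ref{appendix_rms}. Two features of \eqref{rms_exp} deserve comment.
\begin{itemize}
\item The dimension appears neither in the exponent nor in the factor $2D/(\lambda c\epsilon_a)$. This answers the question raised at the end of \cite[Section 4]{BPT}. As in that paper, the index $n_1$ is not quantified and may depend on the problem.
\item For the constant step $\eta=2\epsilon_a(1-\lambda)/L\le1/\bb$, the exponent per iteration can be taken arbitrarily close to $\lambda(1-\lambda)c^2/L$. It has the same order as for GD, and does not deteriorate as $\epsilon_a\to0$. The reason is that RMSProp eventually behaves like GD with step $\eta/\epsilon_a$, as the linearization in \cite{BW} suggests.
\end{itemize}

\section{Discussion on the proofs}
\label{discussion}

\paragraph*{What is classical and what is saved}
~\\
Lemma \ref{descent} is a statement of a classical type. Estimate \eqref{length} is that of \cite{Loj,AMA}, and comparison with an integral is the usual source of rates \cite{AB,FGP}. The backtracking bound \eqref{steps} and the threshold \eqref{rms_eta} are those of \cite{BPT}. We have not seen the sequence \eqref{W} or the rescaling of Lemma \ref{rescale} used for this purpose. The savings are the following.
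\begin{itemize}
\item $W_n$ decreases whether or not $x_n$ lies in the \L ojasiewicz ball. There is no well-chosen starting index followed by an induction or an exit time \cite{AMA,ABS,BPT}, and no covering of the limit set \cite{BST}.
\item The gradient at $x_n$ is controlled by the decrease from $x_n$ to $x_{n+1}$, so \eqref{length} telescopes as it stands. The recursion between consecutive step lengths of \cite{ABS,iPiano,BPT} disappears.
\item For the same reason, \eqref{integral} gives all three rates directly. It replaces the case distinction on ratios of consecutive terms in \cite{AB,FGP} and the three Gronwall lemmas of \cite{BPT}.
\item In the estimates specific to the algorithms, a completed square replaces the sign analysis of two polynomials in \cite{BPT}, and a linear recursion replaces the expansion of $s_n$.
\end{itemize}

\paragraph*{The prefactor for RMSProp}
~\\
Inequality (26) of \cite{BPT} is printed with $|\R(\theta_{n_1})-\R(\theta^*)|$, whereas the proof given there yields the square root of this quantity. The printed form is false. Take $N=1$ and $\R(\theta)=\theta^2/2$, so that $L=1$, $\alpha=\frac12$ and $c=\sqrt2$. Take $\epsilon_a=1$, $\bb=2$, $\lambda=\frac12$ and $\theta_0>0$. Then $\eta_n=\frac12$ and $\theta_n/2\le\theta_{n+1}\le\theta_n$ for all $n$. At $n=n_1+1$ the printed bound would give $\theta_{n_1}/2\le\sqrt{2S}\,\theta_{n_1}^2$, hence $\theta_0\ge1/(2\sqrt{2S})$. Since $S$ does not depend on $\theta_0$, this fails for small $\theta_0$.

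\paragraph*{The exponent for Momentum}
~\\
In \cite{BPT} the factor $\frac14$ comes from Lemma B.1. That lemma asserts that a positive decreasing sequence with $u_{n-2}-u_n\ge w_{n-1}u_{n-1}$ is $\mathcal O(\exp(-\frac12\sum_{k<n}w_k))$. It fails for $u_n=2^{-n}$ and $w_n=\frac32$, because $\ln2<\frac34$. Theorem \ref{momentum_th} shows that the announced rate is nevertheless correct.

\section{Conclusion}

Adaptive RMSProp and, after a rescaling of the velocity, Adaptive Momentum satisfy the two one-step inequalities \eqref{one_step}. Their convergence and their rates follow from the integral estimate \eqref{integral} and the monotonicity of \eqref{W}. This recovers the two main theorems of \cite{BPT}, for a wider range of hyperparameters in the case of Momentum and with dimension-free constants in the case of RMSProp. The estimates are asymptotic, and we do not bound the time needed to reach this regime.

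\appendix

\section{Momentum proofs}
\label{appendix_momentum}

\begin{proof}[Proof of Theorem \ref{momentum_th}]
By Lemma \ref{mom_threshold}, the algorithm is well defined and \eqref{steps} holds. The sequence $(x_n)$ of Lemma \ref{rescale} is bounded, because $(\theta_n,v_n)$ is. By Lemma \ref{descent} it converges to a critical point of $V$, which has the form $x^*=(\theta^*,0)$ with $\nR(\theta^*)=0$. Since $a_n\ge1$, we have $\|(\theta_n,v_n)-x^*\|\le\|x_n-x^*\|$. Finally $c^2w_k=1/(2B_k)$, so $T_n$ tends to infinity and differs from $\frac12\sum_{k=1}^{n-1}1/B_k$ by a constant. The three cases of Lemma \ref{descent} are thus the three cases of the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{momentum_cor}]
Now \eqref{taylor} holds everywhere, so the computation of Lemma \ref{mom_threshold} gives \eqref{mom_test} at every iteration. The linesearch served only to ensure this test and to keep the steps in a compact subset of $]0,1/\bb]$. The preceding proof therefore applies.
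\end{proof}

\section{RMSProp proofs}
\label{appendix_rms}

\begin{lemma}
\label{rms_lemma}
Under Assumption \ref{standing}, the test \eqref{rms_test} accepts every trial step $\eta\le\eta_o$, with $\eta_o$ given by \eqref{rms_eta}. Moreover $s_n\to0$.
\end{lemma}

\begin{proof}
A trial direction has the form $d=g_n/(\epsilon_a+\sqrt s)$ with $s\ge0$, so $\epsilon_a\|d\|^2\le g_n\cdot d$. For $\eta\le\eta_o$, the right-hand side of \eqref{taylor} is then at most
\begin{equation*}
-\eta\Big(1-\frac{L\eta}{2\epsilon_a}\Big)g_n\cdot d\le-\lambda\eta\,g_n\cdot d.
\end{equation*}
This proves the first claim, and with it \eqref{steps}.

Put $\sigma_n\coloneqq\|s_n\|_\infty$ and $q\coloneqq1-\bb\eta^*\in[0,1[$. The update \eqref{rms_update} and the test \eqref{rms_test} give
\begin{equation}
\sigma_{n+1}\le q\sigma_n+\|g_n\|^2,\qquad\R(\theta_n)-\R(\theta_{n+1})\ge\frac{\lambda\eta_n\|g_n\|^2}{\epsilon_a+\sqrt{\sigma_{n+1}}}.
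\label{rms_two}
\end{equation}
The iterates are bounded, so $(g_n)$ is bounded, and by the first inequality so is $(\sigma_n)$. Since $\R(\theta_n)$ converges, the second inequality then gives $g_n\to0$. Returning to the first, we get $\limsup\sigma_n\le q\limsup\sigma_n$, and hence $\sigma_n\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rms_th}]
By Lemma \ref{rms_lemma}, the algorithm is well defined, and $\epsilon_a+\sqrt{\sigma_{n+1}}\le D$ from some index $n_0$ on. Also $\|\theta_{n+1}-\theta_n\|\le\eta_n\|g_n\|/\epsilon_a$. In view of \eqref{rms_two} and \eqref{steps}, Lemma \ref{descent} applies to $(\theta_n)_{n\ge n_0}$ with
\begin{equation*}
F=\R,\qquad w_n=\frac{\lambda\eta_n}{D},\qquad M=\frac{D}{\lambda\epsilon_a}.
\end{equation*}
It gives the convergence and the three estimates.

For the last assertion, take $D=\epsilon_a+(\bb\inf_n\eta_n)^{1/2}>\epsilon_a$. By \eqref{S_lower}, we have $D\le\sqrt S$ and $D\le\sqrt{S_{k+1}}$ for every $k$. The stated replacements can therefore only enlarge the right-hand sides.
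\end{proof}

\begin{proof}[Proof of Corollary \ref{rms_cor}]
Since \eqref{taylor} holds everywhere, the first computation in Lemma \ref{rms_lemma} gives \eqref{rms_test} at every iteration. The rest of the argument is unchanged, with $q=1-\bb\eta$.
\end{proof}

\end{document}
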